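# Root-exponential convergence rates for sparse sums-of-squares hierarchies with denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast the sums-of-squares hierarchy with correlative sparsity converges when each clique may use a denominator in its own variables. Under the running intersection property, degree $O(\log^2(1/\varepsilon))$ suffices for accuracy $\varepsilon$ on every Archimedean domain, and this order is needed already for a quadratic on $[-1,1]^3$. The exponent is independent of the dimension, the clique size and the singularities of the domain, whereas earlier sparse bounds are powers of $1/\varepsilon$. For two-stage problems on the hypercube, an explicit semidefinite hierarchy attains the same rate. For clique trees of bounded depth we also obtain a degree polynomial in $\log(1/\varepsilon)$ and in the size of the data, through a Łojasiewicz inequality that does not involve the ambient dimension.

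## 1 Introduction

This work identifies the rate of convergence of sparse sums-of-squares bounds with denominators. Given polynomials $p,g_1,\dots,g_{\bar k}$ in $x=(x_1,\dots,x_n)$, we seek
$$p_{\min}=\min_{x\in S}p(x),\qquad S=\{x\in\mathbb R^n:g_i(x)\ge0,\ i=1,\dots,\bar k\}.$$
The problem has *correlative sparsity* if $p=p_1+\dots+p_\ell$ and every $p_j$ and $g_i$ involves only the variables of one of the cliques $J_1,\dots,J_\ell$. The sparse hierarchy [22, 10] proves $p_{\min}\ge\lambda$ through an identity $p-\lambda=a_1+\dots+a_\ell$, where $a_j$ lies in the quadratic module of the $j$-th clique, truncated at degree $r$. These bounds converge under the running intersection property [10, 8], though not always finitely [19]. Korda, Magron and Ríos-Zertuche [9] obtained the first rates. They are powers of $1/r$ that deteriorate with the largest clique size $\bar J$ and with the Łojasiewicz exponents of the constraints.

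Two obstacles are mixed in these rates: the splitting among cliques and the absence of denominators. The second alone limits convergence to a power of $1/r$ [20]; the optimal dense rates were recently announced in [21]. With denominators, the dense problem is solved exactly in bounded degree [13], but the certificate couples all the variables. Sparse certificates with prescribed denominators were found in [14]. To isolate the cost of sparsity, we study identities
$$p-\lambda=\frac{a_1}{q_1}+\dots+\frac{a_\ell}{q_\ell},$$
where $q_j$ is one plus a sum of squares in the variables of $J_j$. We show that the worst-case error is $e^{-\Theta(\sqrt r)}$.

| domain | worst-case error | certificate | ref. |
|---|---|---|---|
| Archimedean | $\Theta(\log^4r/r^2)$ | dense quadratic module | [21] |
| $[-1,1]^n$ | $\Theta(1/r^4)$ | dense module or preordering | [21] |
| general | $0$ for large $r$ | dense preordering, denominators | [13] |
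| $[-1,1]^n$ | $O(r^{-2/(\bar J+3)})$ | sparse preordering | [9] |
| Archimedean | $O(1/r^c)$ | sparse quadratic module | [9] |
| Archimedean | $e^{-\Theta(\sqrt r)}$ | sparse module, denominators | this work |

*Table 1: Error of the hierarchies at degree $r$.*

The proof starts from the splitting by value functions used in [8, 9], and replaces the Jackson kernel by Newman's rational step function [16]. That function has long been used to imitate comparisons [3, 12], and root-exponential approximation of certain singular multivariate functions is studied in [5].

Approximation alone does not give the theorem. It leaves on each clique a rational function of degree $O(\log^2(1/\varepsilon))$ whose positivity must still be certified, and the general bounds of [13] would destroy the rate. Our main step is to build approximants whose error estimates have sums-of-squares proofs of the same order of degree. We organize this with rings of sequences, in the spirit of [7].

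### 1.1 Notations

We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$, and $z_\pm=\max(0,\pm z)$. *The cube* means $[-1,1]^k$ in the variables at hand.

Let $\Sigma[x_J]$ be the cone of sums of squares in the variables indexed by $J$. For a finite collection $\mathbf h\subset\mathbb R[x_J]$, the truncated quadratic module $\mathcal Q_{r,J}(\mathbf h)$ consists of the sums $\sigma_0+\sum_i\sigma_ih_i$ with $\sigma_i\in\Sigma[x_J]$ and all terms of total degree at most $r$. When $\mathbf h$ consists of all products of distinct factors $1-x_i^2$, $i\in J$, this is the truncated preordering $\mathcal P_{r,J}$.

We use the following standard facts [4].

- First-order statements transfer between real closed fields.
- A semialgebraic function satisfies a nonzero polynomial equation. In one variable it has at most polynomial growth.
- If $f,g$ are continuous and semialgebraic on a compact set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^L\le C|f|$ for some $C,L$ (the Łojasiewicz inequality). In particular, such functions are Hölder continuous.

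### 1.2 Results

**Definition 1.** Put $\mathcal J_j=J_j\cap\bigcup_{i<j}J_i$. The cliques have the *running intersection property* if every $j\ge2$ has a *parent* $\pi(j)<j$ with $\mathcal J_j\subseteq J_{\pi(j)}$.

We assume this property throughout. We also assume that the cliques cover $\{1,\dots,n\}$, that none contains another, and that $S\ne\emptyset$. The constraints are divided into groups $\mathbf g_j\subset\mathbb R[x_{J_j}]$, and $\mathbf g_j$ includes $1-x_i^2$ for each $i\in J_j$. If the quadratic modules of the cliques are Archimedean, as in [9], then after scaling these extra constraints only shift the degrees by a constant. Define
$$\mathcal R_r=\Big\{\sum_{j=1}^\ell\frac{a_j}{q_j}:\ a_j\in\mathcal Q_{r,J_j}(\mathbf g_j),\ q_j\in1+\Sigma[x_{J_j}],\ \deg q_j\le r\Big\},$$
$$\mathrm{lb}(p,r)=\sup\{\lambda:p-\lambda\in\mathcal R_r\}\le p_{\min}.$$

#### 1.2.1 Sparse representation with denominators on arbitrary domains

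**Theorem 2.** *Fix the cliques, the constraints and a degree $d$. There is $C>0$ such that, whenever $\deg p_j\le d$, $\sum_j\|p_j\|\le1$ and $0<\varepsilon\le\frac12$,*
$$p-p_{\min}+\varepsilon\in\mathcal R_r\qquad\text{for all }r\ge C\log^2(1/\varepsilon).$$
*In particular, $p_{\min}-\mathrm{lb}(p,r)\le e^{-\sqrt{r/C}}$ for $r\ge C$. For each $\varepsilon$, the denominator $q_j$ can be taken to be a fixed polynomial in $x_{J_j}$ and the coefficients of $p_1,\dots,p_\ell$.*

**Theorem 3.** *Let $S=[-1,1]^3$, $J_1=\{1,2\}$ and $J_2=\{2,3\}$. With $y=(1+x_1)/2$ and $z=(1+x_3)/2$, let $p_1=(x_2+y)^2$ and $p_2=z^2-2x_2z$. Then, for $r\ge2$,*
$$p_{\min}-\mathrm{lb}(p,r)\ge\tfrac14e^{-18\sqrt{r+3}}.$$

**Discussion.** In Theorem 3, $p=(x_2+y-z)^2+2yz$ has an exact dense preordering certificate, so the error is caused by sparsity.

Once the denominators of Theorem 2 are fixed, the bound is a semidefinite program with blocks of size $O(\log^{2\bar J}(1/\varepsilon))$. The corresponding size in [9], on the hypercube, is $O(\varepsilon^{-\bar J(\bar J+3)/2})$.

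Theorem 2 has two limitations. Its denominators are not explicit, and optimizing over them is in general not convex. Its constant $C$ is not explicit either. The next two subsections address these points for particular classes of patterns.

#### 1.2.2 A semidefinite hierarchy on $[-1,1]^n$

Call the pattern *two-stage* if all pairwise intersections of cliques equal the same set $J_0$. Every pattern with two cliques is of this kind. Let $\mathcal I_{r,j}$ consist of the sums
$$\sum_{i\in J_j\setminus J_0}h_i\,(1-x_i^2)\,\partial_ip_j,\qquad h_i\in\mathbb R[x_{J_j}],$$
with all terms of degree at most $r$. These sums vanish at every minimizer of $p$ on $[-1,1]^n$. Hence
$$\mathrm{lb}'(p,r)=\sup\Big\{\lambda:\ q\,(p-\lambda)\in\sum_j(\mathcal P_{r,J_j}+\mathcal I_{r,j})\ \text{ for some }q\in1+\mathcal P_{r,J_0}\Big\}$$
is a lower bound on $p_{\min}$. For fixed $\lambda$ the condition is a sparse semidefinite feasibility problem, with $q$ among the unknowns. Thus $\mathrm{lb}'$ is computed by bisection, without any preprocessing.

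**Theorem 4.** *For every two-stage problem on $[-1,1]^n$ there is $c>0$ such that $p_{\min}-\mathrm{lb}'(p,r)\le e^{-c\sqrt r}$ for all large $r$. The lower bound of Theorem 3 also holds for $\mathrm{lb}'$.*

#### 1.2.3 Dependence on the ambient dimension

The constant in Theorem 2 cannot be bounded in terms of the clique size and the local data alone.

**Proposition 5.** *Take variables $x_{-h},\dots,x_h$, with consecutive pairs as cliques and the constraints $x_{\pm(i+1)}=2x_{\pm i}^2-1$ for $0\le i<h$. Then $p=x_h-x_{-h}$ vanishes on $S$, but $p+\frac12\in\mathcal R_r$ requires $r\ge2^h$.*

*Proof.* Write $p+\frac12=R_++R_-$, grouping the cliques on either side of $x_0$. The function $m=x_h-R_+=x_{-h}-\frac12+R_-$ depends only on $x_0$. Setting the other variables to zero shows that its numerator has degree at most $r$. On $[-1,1]$ it lies between $T-\frac12$ and $T$, where $T$ is the Chebyshev polynomial of degree $2^h$. It therefore changes sign at least $2^h$ times. ∎

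Long branches of the clique tree are what allow this. Define the *depth* as the largest number of variables on a branch,
$$t=\max_j\,|J_j\cup J_{\pi(j)}\cup J_{\pi(\pi(j))}\cup\dots\cup J_1|.$$
For a two-stage pattern $t\le2\bar J$, whatever the number of cliques.

**Theorem 6.** *Let the $g_i$ have integer coefficients. Let $s\ge2$ bound $n$, $\bar k$, $\log_2(1/\varepsilon)$, and the degrees and binary logarithms of the norms of all $p_j$ and $g_i$. Then $p-p_{\min}+\varepsilon\in\mathcal R_r$ with $r=s^{2^{O(t)}}$, where the implied constant is absolute.*

The constraints are handled by the following error bound.

**Theorem 7.** *Let the $g_i$ have degree at most $d$ and integer coefficients of bit length at most $\tau$. There is $L=d^{2^{O(t)}}$, independent of $n$ and $\bar k$, such that*
$$\operatorname{dist}_\infty(x,S)\le2^{\tau+3}\big(\max_ig_i(x)_-\big)^{1/L},\qquad x\in[-1,1]^n.$$

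**Discussion.** For general systems, quantifier elimination gives the exponent $d^{O(n^2)}$ [1]. The chain $x_{i+1}=x_i^d$, $x_n=0$ needs $L\ge d^{n-1}$, so the depth cannot be replaced by the clique size. Heights of elimination trees were used in a related way for cylindrical algebraic decomposition in [11].

**Organization of the paper.** Section 2 introduces the kernel and the setting in which its estimates become sums-of-squares proofs. Section 3 uses it to approximate value functions. Section 4 proves the theorems. Section 3.2 is needed only for Theorem 6.

## 2 The Newman kernel

### 2.1 Sequences of polynomials and their points

For a tuple of variables $x$, let $\mathcal A_x$ be the ring of sequences $(f_u)_{u\ge1}$ in $\mathbb R[x]$ with $\deg f_u=O(u^2)$. Sequences that agree for large $u$ are identified. The sequences of sums of squares form a *preordering* $\mathcal T_x$, that is, a set closed under sums and products and containing all squares. Let $\mathcal B_x$ be the ring of quotients $a/q$ with $a\in\mathcal A_x$ and $q\in1+\mathcal T_x$.

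A *point* of $\mathcal A_x$ is a ring homomorphism $\varphi$ into a real closed field $R$ that is nonnegative on $\mathcal T_x$. It extends to $\mathcal B_x$, and to sequences with complex coefficients, taking values in $R[\mathrm i]$. Constant sequences make $R$ an extension of $\mathbb R$, so semialgebraic functions can be evaluated at $\varphi(x)$.

We say that a statement holds *at* $\varphi$ if it holds for the images under $\varphi$, and we then omit $\varphi$ from the notation. At every point, the sequence
$$\delta=(2^{-u})_u$$
is a positive infinitesimal, and the sequence $u$ exceeds every real number. At a point, $O(f)$ denotes a quantity bounded in modulus by a real multiple of $f$.

**Theorem 8** (abstract Positivstellensatz, [15, Thm. 2.5.2]). *Let $T$ be a preordering of a commutative ring $A$, and let $a\in A$. If $\varphi(a)>0$ for every homomorphism $\varphi$ into a real closed field with $\varphi(T)\ge0$, then $\sigma a=1+\sigma'$ for some $\sigma,\sigma'\in T$.*

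In that case $(1+\sigma')a=\sigma a^2$. Consequently,
$$h\in\mathcal B_x\text{ is positive at every point}\ \Longrightarrow\ h=\sigma/q\ \text{ with }\sigma\in\mathcal T_x,\ q\in1+\mathcal T_x.\tag{1}$$
The resulting certificates have degree $O(u^2)$ by the definition of $\mathcal A_x$. The next lemma lets us reason about roots at a point.

**Lemma 9.** *Let $\varphi:\mathcal A_x\to R$ be a point, let $F\in\mathbb R[x][y]$ be monic in $y$, and let $\alpha\in R$ satisfy $F(\varphi(x),\alpha)=0$. Then $\varphi$ extends to a point of $\mathcal A_{x,y}$ with $y\mapsto\alpha$.*

*Proof.* Let $D=\deg_yF$. Division by $F$ multiplies degrees by at most a constant, since it does not increase the weighted degree in which $y$ has weight $\deg F$. Taking remainders therefore gives homomorphisms $\mathcal A_{x,y}\to\mathcal A_x[y]/(F)\to R$, with $y\mapsto\alpha$.

Let $f_u=\sum_ib_{u,i}^2$, and let the columns of the matrix $B_u(x)$ list the coefficients of the remainders of the $b_{u,i}$. Then $f\equiv v^\top Gv$ modulo $F$, where $G_u=B_uB_u^\top$ and $v=(1,y,\dots,y^{D-1})$. By the Cauchy–Binet formula, all principal minors of the $D\times D$ matrix $G$ lie in $\mathcal T_x$. Thus $\varphi(G)$ is positive semidefinite, and the image of $f$ is nonnegative. ∎

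### 2.2 The kernel

For integers $N,u\ge1$, put $\kappa=2^{-Nu}$, $K=2N(N+3)u$, and
$$P(z)=\prod_{j=-Nu}^{Nu}(1+2^jz)^K,\qquad E(z)=P(z)+P(-z),\qquad H(z)=\frac{P(z)}{E(z)}.$$
This is a variant of Newman's construction [16]. For fixed $N$ the degree is $O(u^2)$. The polynomial $P$ is a square, $E\in1+\Sigma[z]$, and $H(z)+H(-z)=1$. Hence $0\le H\le1$ for real arguments, also at points. For real numbers $z\ge0$ we have $H(z)\ge\frac12$.

The next two lemmas hold both at ordinary real values of $x$, for each $u$, and at every point of $\mathcal A_x$, for fixed $N$.

**Lemma 10.** *Let $z=a+\mathrm ib$ with $a,b\in\mathbb R[x]$. Wherever $\kappa\le|a|\le1/\kappa$ and $b^2\le Na^2$, we have*
$$|E(z)|\ge\tfrac12,\qquad|H(z)-\mathbf 1_{a>0}|\le2\kappa.$$

*Proof.* By symmetry, assume $a>0$. It suffices to show that $|P(z)|\ge1$ and $|P(-z)|\le\kappa|P(z)|$. Put
$$A_j^\pm=(1\pm2^ja)^2+4^jb^2,\qquad B_j^\pm=(1\pm2^ja)^2+4^jNa^2,$$
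and let $A^\pm=\prod_j(A_j^\pm)^K=|P(\pm z)|^2$ and $B^\pm=\prod_j(B_j^\pm)^K$. Both $A^+-1$ and $B^+-1$ lie in $\mathcal T_x+a\mathcal T_x$, so $A^+,B^+\ge1$. Moreover,
$$A_j^+B_j^--A_j^-B_j^+=4\cdot8^j\,a(Na^2-b^2).$$
All four factors on the left are sums of squares. Telescoping therefore gives $A^+B^--A^-B^+\in a(Na^2-b^2)\mathcal T_x$, and so $A^-/A^+\le B^-/B^+$.

For a real number $a\in[\kappa,1/\kappa]$, every ratio $B_j^-/B_j^+$ is at most $1$. For an index $j$ with $1\le2^ja\le2$, the ratio is at most $1-4/(9+4N)\le1-1/(N+3)$. By the choice of $K$, the univariate polynomial $\kappa^2B^+-B^-$ is nonnegative on $[\kappa,1/\kappa]$.

By the Markov–Lukács theorem, this polynomial belongs to the preordering generated by $a-\kappa$ and $1/\kappa-a$, with no increase in degree. Hence $B^-\le\kappa^2B^+$ holds at points as well, and $A^-\le\kappa^2A^+$. ∎

We now use $H$ to sort the roots of a polynomial $F\in\mathbb R[x][y]$ that is monic of degree $D\ge1$ in $y$. Let $\Omega=\{e^{\mathrm i\pi j/D^2}:0\le j<D^2\}$. Say that $\omega\in\Omega$ *sorts* the distinct complex numbers $\alpha_1,\dots,\alpha_D$ if
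$$|\operatorname{Re}\omega(\alpha_i-\alpha_j)|\ge|\alpha_i-\alpha_j|/D^2\qquad\text{for all }i,j.$$
Such an $\omega$ always exists. Indeed, for each of the $\binom D2$ pairs, at most one $\omega$ brings the difference within an angle smaller than $\pi/(2D^2)$ of the imaginary axis. The *rank* of $\alpha_i$ is the number of $j$ with $\operatorname{Re}\omega\alpha_j<\operatorname{Re}\omega\alpha_i$.

Let $L_0,\dots,L_{D-1}$ be the Lagrange basis for the nodes $0,\dots,D-1$. For $\omega\in\Omega$ and $0\le\nu<D$, define
$$W=\prod_{i\ne j}E(\omega(y_i-y_j))^D,\qquad U=W\sum_iy_i\,L_\nu\Big(\sum_{j\ne i}H(\omega(y_i-y_j))\Big).$$
These are symmetric polynomials in $y_1,\dots,y_D$. Express them in the elementary symmetric functions, and substitute for those the signed coefficients of $F$. This gives $\hat U,\hat W\in\mathbb C[x]$. For $\gamma>0$, possibly depending on $u$, put
$$\zeta_{\omega,\nu}=\frac{\hat U\,\overline{\hat W}}{|\hat W|^2+\gamma^2(1+|\hat U|^2)}.$$
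For fixed $F$ and $N$, its real and imaginary parts lie in $\mathcal B_x$.

**Lemma 11.** *Let $N\ge D^4$. Everywhere, $|\zeta_{\omega,\nu}|\le1/\gamma$. Suppose that the roots of $F(x,\cdot)$ are sorted by $\omega$, are at least $D^2\kappa$ apart, and have modulus at most $M$, where $1\le M\le1/(2\kappa)$. Then $\zeta_{\omega,\nu}$ is within $2^{O(D^3)}M^3(\kappa+\gamma^2)$ of the root of rank $\nu$.*

*Proof.* The first claim follows from $2\gamma|\hat U||\hat W|\le|\hat W|^2+\gamma^2|\hat U|^2$.

At an ordinary $x$, the numbers $\hat U,\hat W$ are the values of $U,W$ at the roots. We check that the same is true at a point $\varphi$. The real and imaginary parts of the roots $\alpha_i\in R[\mathrm i]$ are integral over $\mathbb R[\varphi(x)]$. By repeated use of Lemma 9, $\varphi$ extends to new variables $a_i,b_i$ so that $y_i=a_i+\mathrm ib_i$ maps to $\alpha_i$. The differences between the elementary symmetric functions of the $y_i$ and the signed coefficients of $F$ then map to zero. Both $U-\hat U$ and $W-\hat W$ are combinations of these differences, with multipliers of degree $O(u^2)$ given by difference quotients. So they map to zero too.

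In both settings, Lemma 10 applies to each $\omega(y_i-y_j)$. It gives $|\hat W|\ge2^{-D^3}$, and it shows that the $i$-th argument of $L_\nu$ is within $2D\kappa$ of the rank of $\alpha_i$. Since $L_\nu$ is $2^{O(D^2)}$-Lipschitz on the disc of radius $2D$, the quotient $Z=\hat U/\hat W$ is within $2^{O(D^2)}M\kappa$ of the root of rank $\nu$. Finally,
$$|\zeta_{\omega,\nu}-Z|\le\gamma^2|Z|\,(|\hat W|^{-2}+|Z|^2).\qquad∎$$

## 3 Rational approximation theory

### 3.1 Approximation at all points

**Theorem 12.** *Let $V:\mathbb R^k\to\mathbb R$ be continuous and semialgebraic. There are $m\in\mathcal B_x$ and an integer $B_0$ such that:*

1. *$m=V(x)+O(\delta)$ at every point with $|x|_\infty\le2$;*
2. *$|m|\le((1+|x|_\infty)/\delta)^{B_0}$ at every point;*
3. *$|m_u-V|\le u2^{-u}$ on the real box $[-2,2]^k$, for all large $u$.*

*Proof.* We first approximate a polynomial multiple of $V$, and then remove the multiplier by averaging over small translations.

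*Step 1: choosing the root.* Let $\Pi_0(x)$ be the leading coefficient of a nonzero polynomial equation satisfied by $V$. Then $\Pi_0V$ is a root of a monic $F\in\mathbb R[x][y]$, of degree $D$ say. After discarding repeated factors of $F$, we may assume that its discriminant $\Pi_1$ is a nonzero polynomial.

Where $\Pi_1(x)\ne0$, some pair $(\omega,\nu)$ is *valid*, meaning that $\omega$ sorts the roots and $\Pi_0V(x)$ has rank $\nu$. Validity of each pair is a semialgebraic condition. These conditions are therefore determined by the signs of finitely many nonzero polynomials $\Pi_1,\dots,\Pi_b$. For each sign vector $\epsilon\in\{\pm1\}^b$ that occurs, fix a pair that is valid wherever it occurs. By transfer, these choices remain valid at points.

*Step 2: approximating a multiple of $V$.* Put $\Gamma=\Pi_1\cdots\Pi_b$, $\Pi=\Pi_0\Gamma$ and $e=\deg\Pi$. Choose an integer $A\ge1$ such that $V$ is $(1/A)$-Hölder on $[-3,3]^k$, and set
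$$B=2eA+1,\qquad\gamma=\delta^B,\qquad N=\max(D^4,2B+2).$$
Let $\zeta_\epsilon$ be the function of Lemma 11 for the pair attached to $\epsilon$, and define
$$m_0=\sum_\epsilon\operatorname{Re}\zeta_\epsilon\,\prod_{i=1}^bH(\epsilon_i\Pi_i),\qquad m_1=\Pi_0\Gamma^2m_0.$$
The products are nonnegative and sum to at most one, so $|m_0|\le\delta^{-B}$ at every point.

Consider a point with $|x|_\infty\le3$. The roots of $F$ are $O(1)$ there. If $|\Gamma|\ge\delta^B$, then every $|\Pi_i|$ with $i\ge1$ is at least $\delta^{B+1}$, and the roots are at least $\delta^{B+1}$ apart. Lemmas 10 and 11 then give $m_0=\Pi_0V+O(\delta^B)$. If instead $|\Gamma|<\delta^B$, then $m_1$ and $\Pi^2V$ are both $O(\delta^B)$. In either case,
$$m_1=\Pi^2V+O(\delta^B).\tag{2}$$

*Step 3: averaging.* Let $a$ range over $\{0,\dots,e\}^k$, and put
$$\Delta=\sum_a\Pi(x+\delta^Aa)^2,\qquad m=\frac1\Delta\sum_am_1(x+\delta^Aa).$$
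Take a monomial $x^\beta$ of degree $e$ occurring in $\Pi$. The finite difference of $\Pi$ of order $\beta$ and step $\delta^A$ is a nonzero real multiple of $\delta^{eA}$. It is also a fixed linear combination of the $\Pi(x+\delta^Aa)$. Lagrange's identity now gives $\Delta\in c\,\delta^{2eA}(1+\mathcal T_x)$ for a real $c>0$. Hence $m\in\mathcal B_x$, and item 2 follows from the bound on $m_0$.

Translation by $\delta^Aa$ is an automorphism of $\mathcal A_x$ preserving $\mathcal T_x$, so (2) applies to each translate. When $|x|_\infty\le2$, it shows that $m$ is a convex combination of the values $V(x+\delta^Aa)$, up to an error $O(\delta^{B-2eA})=O(\delta)$. Each of these values is $V(x)+O(\delta)$. This proves item 1.

Suppose item 3 failed at real vectors $x^{(u)}$ for infinitely many $u$. Evaluation at $x^{(u)}$, modulo a nonprincipal ultrafilter on those indices, is a point with values in an ultrapower of $\mathbb R$. At that point $|m-V|>u\delta$, contradicting item 1. ∎

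### 3.2 Bounds that are uniform in the data

Here we work at ordinary values and take $u=1$. A *fraction of size $s$*, for an integer $s\ge2$, is a quotient $a/q$ with $q\in1+\Sigma[x]$, where $a$ and $q$ have degree at most $s$ and norm at most $2^s$. It is bounded by $2^s$ on the cube.

We write $\operatorname{poly}(s)$ for $s^{O(1)}$, with an absolute constant. Sums and products of $\operatorname{poly}(s)$ fractions of size $s$ have size $\operatorname{poly}(s)$. So does the result of substituting that many such fractions $a_i/q_i$ into another one, as is seen by multiplying its numerator and denominator by $\prod_iq_i^{2s}$. The kernel $H$ has size $\operatorname{poly}(N)$. In the lemmas below, any accuracy $2^{-\operatorname{poly}(s)}$ is obtained by enlarging $s$.

**Lemma 13.**

1. *Let $F\in\mathbb R[x][y]$ have size $s$ and be monic of degree $D$ in $y$. There are $D^3$ tuples $(\zeta_1,\dots,\zeta_D)$, whose real and imaginary parts are fractions of size $\operatorname{poly}(s)$, with the following property. For each $x$ in the cube, one tuple is within $2^{-s}$ of the roots of $F(x,\cdot)+e$, for some $e\in[0,2^{-s}]$.*
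2. *Given at most $s$ fractions $f_i$ of size $s$, there are fractions $\theta_i$ of size $\operatorname{poly}(s)$, with sum-of-squares numerators, such that on the cube $1-2^{-s}\le\sum_i\theta_i\le1$, and $\theta_i\le2^{-s}$ wherever $f_i\ge\min_jf_j+2^{-s}$.*

*Proof.* (1) Fix $x$. One of the $D$ numbers $e=i2^{-s}/D$, $0\le i<D$, satisfies $|F+e|\ge2^{-s}/(2D)$ at all $D-1$ critical points of $F(x,\cdot)$. The discriminant of $F+e$ then has modulus at least $2^{-(s+1)D}$. The roots have modulus at most $2^{s+1}$, so they are $2^{-\operatorname{poly}(s)}$ apart. Apply Lemma 11 to every $F+e$ and every $\omega$, with $\gamma=\kappa$ and $N=\operatorname{poly}(s)$.

It remains to bound the sizes. The polynomials $U,W$ have degree $\operatorname{poly}(s)$ and norm $2^{\operatorname{poly}(s)}$. When the elementary symmetric functions have modulus at most $1$, the $y_i$ have modulus at most $2$. By Cauchy's estimates, the expressions of $U,W$ in these functions also have norm $2^{\operatorname{poly}(s)}$.

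(2) Take $N=3s$, and put
$$w_i=\prod_jH(f_j-f_i),\qquad\theta_i=\frac{w_i^2}{\kappa+\sum_jw_j^2}.$$
A minimizing index has $w_i\ge2^{-s}$, while an index with $f_i\ge\min_jf_j+2^{-s}$ has $w_i\le2\kappa$. Both claims follow. ∎

**Lemma 14.** *For a fraction $f(x,y)$ of size $s$, with $y$ a single variable, there is a fraction $m(x)$ of size $\operatorname{poly}(s)$ that is within $2^{-s}$ of $\min_{|y|\le1}f(x,y)$ on the cube.*

*Proof.* Write $\tilde f(x,y)=f(x,2y/(1+y^2))=a/q$, a fraction of size $s_1=\operatorname{poly}(s)$. Its minimum over $y\in\mathbb R$ is the required one, and is attained in $[-1,1]$. Let $D=2s_1$, and apply Lemma 13(1), with accuracy $2^{-B}$, to the monic polynomial
$$F=y^D+2^Bq^2\,\partial_y\tilde f.$$
Let $y_i(x)$ list the constants $\pm1$ and the real parts of all entries of all the tuples.

Fix $x$ and the corresponding $e$. On $[-1,1]$, the function
$$\tilde f(x,y)+2^{-B}\int_0^y\frac{v^D+e}{q(x,v)^2}\,dv$$
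is within $2^{1-B}$ of $\tilde f$, and its derivative is $2^{-B}(F+e)/q^2$. Its minimizer is thus an endpoint or a root of $F+e$, and lies within $2^{-B}$ of some $y_i(x)$. Since $\tilde f$ is $2^{O(s_1)}$-Lipschitz for $|y|\le2$, the least of the fractions $f_i=\tilde f(x,y_i(x))$ is within $2^{O(s_1)-B}$ of the required minimum.

Choose $B=\operatorname{poly}(s)$ large enough, and put $m=\sum_i\theta_if_i$, with sufficiently accurate weights from Lemma 13(2). ∎

**Lemma 15.** *Let $f$ be a fraction of size $s$ in $k$ variables, with $f\ge2^{-s}$ on the cube. Then $f=a/q$, where $q$ is one plus a sum of squares, $a$ lies in the quadratic module generated by the $1-x_i^2$, and all terms have degree $s^{2^{O(k)}}$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Replacing $f$ by its numerator, we may assume that it is a polynomial in $(x,y)$, with $y$ a single variable.

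*Removing the constraint on $y$.* Let $\sigma=2^{s+1}y^sH(y^2-1)$, with $N=3s+3$. For $|y|\le1$, Lemma 10 gives $(1-y^2)\sigma^2\le2^{-s-1}$. For $|y|\ge1$,
$$|f(x,y)-f(x,\operatorname{sgn}y)|\le s2^s|y|^s(|y|-1)\le(y^2-1)\sigma^2.$$
Hence the polynomial
$$f_1=4^{-s-1}E(y^2-1)^2\,\big(f-(1-y^2)\sigma^2\big)$$
is at least $2^{-3s-3}$ for $x$ in the cube and all real $y$. It has size $\operatorname{poly}(s)$ and is monic in $y$, of even degree $D$. It suffices to represent $f_1$.

Let $\Theta=\sum_{i\le D/2}y^{2i}$. The leading term of $f_1$ dominates for $|y|\ge2^{\operatorname{poly}(s)}$, so $f_1\ge2\beta\Theta$ for some $\beta=2^{-\operatorname{poly}(s)}\le\frac12$. Write $f_1=(1-\beta)F+\beta\Theta$. Then $F$ is monic and $F\ge\beta$.

*Approximate factorization.* For $0\le e\le1$, the roots $\alpha$ of $F+e$ have modulus at most some $M=2^{\operatorname{poly}(s)}$. They stay away from the real axis, because
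$$\beta\le(F+e)(\operatorname{Re}\alpha)\le|\operatorname{Im}\alpha|\,(2M)^{D-1}.$$
For real $y$ we have $F+e=\big|\prod_{\operatorname{Im}\alpha>0}(y-\alpha)\big|^2$. For the $\mu$-th tuple of Lemma 13(1), let $A_\mu$ be the part of degree at most $D/2$ in $y$ of
$$\prod_i\big[1+H(\operatorname{Im}\zeta_i)(y-\zeta_i-1)\big].$$
Take the accuracy of the tuples and of this kernel to be a sufficiently small $2^{-\operatorname{poly}(s)}$. Then for each $x$ in the cube there is $\mu$ such that the coefficient vector of $F-|A_\mu|^2$, as a polynomial in $y$, has length at most $\beta/8$.

Apply Lemma 13(2) to the squared lengths of these vectors, with a still finer accuracy $2^{-\operatorname{poly}(s)}$. We obtain
$$(1-\beta)\Big(F-\sum_\mu\theta_\mu|A_\mu|^2\Big)=\sum_{i=0}^D\rho_i(x)y^i,\qquad|\rho_i|\le\beta/4\ \text{ on the cube}.$$

*Absorbing the error.* We have
$$\beta\Theta+\sum_i\rho_iy^i=\sum_{i<D/2}\sum_\pm\tfrac14\big(\tfrac\beta2\pm\rho_{2i+1}\big)(y^i\pm y^{i+1})^2+\sum_{i\le D/2}c_i(x)\,y^{2i},$$
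with $c_i\ge\beta/4$. The $O(D)$ coefficients on the right are fractions in $k-1$ variables, of size $\operatorname{poly}(s)$, and are at least $\beta/16$ on the cube. Apply the induction hypothesis to them and pass to a common denominator. The degree bounds satisfy $r_k(s)\le\operatorname{poly}(s)\,r_{k-1}(\operatorname{poly}(s))$, which gives the claim. ∎

## 4 Proofs

### 4.1 Proof of Theorem 2

*Overview.* We penalize the constraints and split the objective exactly, using semialgebraic value functions. Replacing these by the approximants of Theorem 12 gives, on each clique, a sequence that is positive at every point. Then (1) supplies the certificates.

*Splitting.* Regard the vector $c$ of coefficients of $p_1,\dots,p_\ell$ as additional variables. Put $\psi_j=p_j+\sum_{g\in\mathbf g_j}g_-$. For $j=\ell,\dots,1$, define
$$V_j(c,x_{\mathcal J_j})=\min\Big(\psi_j+\sum_{\pi(i)=j}V_i\Big),$$
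where the variables indexed by $J_j\setminus\mathcal J_j$ range over $[-2,2]$. These functions are continuous and semialgebraic. The sets $J_j\setminus\mathcal J_j$ partition $\{1,\dots,n\}$, so choosing minimizers successively for $j=1,\dots,\ell$ shows that
$$V_1(c)=\min_{x\in[-2,2]^n}\sum_j\psi_j.$$
Let $m_j$ be the approximant of $V_j$ given by Theorem 12.

*Positivity.* Take the kernel with $N=1$, and let $w(z)=\delta z^{2B(u+1)}$ for a large integer $B$. In the ring $\mathcal B_{c,x_{J_j}}$, define
$$h_j=p_j-\sum_{g\in\mathbf g_j}H(-g)\,g+\sum_{\pi(i)=j}m_i-m_j+u\delta-\sum_zw(z)(1-z^2),$$
where $z$ runs over the coordinates of $(c,x_{J_j})$. We claim that $h_j$ is positive at every point. Note that $w(z)(1-z^2)\le\delta$ at every point: this is clear if $|z|\ge1$, and otherwise follows from $1-z^{2B(u+1)}\in(1-z^2)\mathcal T$.

Suppose first that all coordinates lie in $[-2,2]$. Then $-H(-g)g=g_-+O(\delta)$. This follows from Lemma 10 if $|g|\ge\delta$, and from $0\le H\le1$ otherwise. By Theorem 12(1) and the definition of $V_j$,
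$$h_j\ge\psi_j+\sum_{\pi(i)=j}V_i-V_j+u\delta-O(\delta)\ge u\delta-O(\delta)>0.$$

Otherwise, let $z$ be a coordinate of largest modulus, so that $|z|>2$. By Theorem 12(2), we may fix $B$, independently of the point, so that the terms of $h_j$ before the last sum total at least $-(|z|/\delta)^B$. Since $z^{2Bu}-4^{Bu}\in(z^2-4)\mathcal T$,
$$w(z)(z^2-1)\ge3\delta^{1-2B}z^{2B}\ge3(|z|/\delta)^B.$$
So again $h_j>0$.

By (1), $h_j$ is a quotient of an element of $\mathcal T$ by an element of $1+\mathcal T$. Summing the definitions of the $h_j$ gives
$$p-m_1(c)+\ell u\delta=\sum_j\Big(h_j+\sum_{g\in\mathbf g_j}H(-g)\,g+\sum_zw(z)(1-z^2)\Big).$$
Put each bracket over a common denominator, and specialize $c$ to a real vector with $|c|_\infty\le1$. The terms $w(z)(1-z^2)$ belonging to coordinates of $c$ become nonnegative constants. By Theorem 12(3) applied to $V_1$, there are $C_0,u_0$, independent of $c$, such that
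$$p-V_1(c)+(\ell+1)u2^{-u}\in\mathcal R_{C_0u^2}\qquad\text{for all }u\ge u_0.\tag{3}$$
For each $u$, the denominators are fixed polynomials in $(c,x_{J_j})$.

*Choice of parameters.* On $[-2,2]^n$, the normalized polynomial $p$ is bounded by $2^d$ and is $d2^d$-Lipschitz. By the Łojasiewicz inequality there is $L$, depending only on $d$ and the constraints, such that on this box
$$\sum_ig_i(x)_-\le\varepsilon^L\ \Longrightarrow\ p(x)\ge p_{\min}-\varepsilon/2.$$
With $\mu=2^{-d-1}\varepsilon^L$, it follows that $\mu p+\sum_i(g_i)_-\ge\mu(p_{\min}-\varepsilon/2)$ throughout the box. Thus $V_1(\mu c)\ge\mu(p_{\min}-\varepsilon/2)$.

Choose $u\ge u_0$ with $(\ell+1)u2^{-u}\le\mu\varepsilon/2$ and $u=O(\log(1/\varepsilon))$. Apply (3) to $\mu p$, divide by $\mu$, and add a nonnegative constant. This gives $p-p_{\min}+\varepsilon\in\mathcal R_{C_0u^2}$. ∎

### 4.2 Proof of Theorem 3

Write $x=x_2$. For $x\in[-1,1]$ we have $\min_{y\in[0,1]}p_1=x_+^2$ and $\min_{z\in[0,1]}p_2=-x_+^2$. Hence $p_{\min}=0$.

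Suppose that $p+\varepsilon=a_1/q_1+a_2/q_2\in\mathcal R_r$, with $\varepsilon>0$. The rational function
$$m=p_1-a_1/q_1=a_2/q_2-p_2-\varepsilon$$
depends only on $x$. Setting $x_1=0$ shows that its numerator has degree at most $r+2$ and its denominator has degree at most $r$. Evaluating the two expressions at the minimizing $y$ and $z$ gives $x_+^2-\varepsilon\le m\le x_+^2$.

Thus $2m+\varepsilon-x^2$ is within $\varepsilon$ of $x|x|$, and
$$\left|\frac{x\,(2m+\varepsilon-x^2)}{x^2+\varepsilon}-|x|\right|\le\frac{2\varepsilon|x|}{x^2+\varepsilon}\le\sqrt\varepsilon\qquad\text{on }[-1,1].$$
This approximant has degree at most $r+3$. Newman [16] proved that a rational function of degree at most $k$, with $k\ge5$, differs from $|x|$ by at least $\frac12e^{-9\sqrt k}$ somewhere on $[-1,1]$. The theorem follows. ∎

### 4.3 Proof of Theorem 4

The preceding proof used $a_1,a_2\ge0$ only at the minimizing $y$ and $z$, where the elements of $\mathcal I_{r,j}$ vanish. It therefore gives the lower bound for $\mathrm{lb}'$ as well. We turn to the upper bound.

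*Step 1: exactness on each fiber.* For $f\in\mathbb R[y_1,\dots,y_k]$, let $I(f)$ be the ideal generated by the $(1-y_i^2)\partial_if$. We claim that if $f>0$ on the cube, then $f$ lies in the sum of $I(f)$ and the preordering of the cube, with degrees bounded in terms of $k$ and $\deg f$. The argument follows [18, 6, 17].

Positivity, and membership at a given degree, are first-order conditions on the coefficients. By the compactness theorem of first-order logic, it suffices to prove membership without a degree bound over every real closed field $R$.

On an irreducible component of the variety of $I(f)$ over $R[\mathrm i]$, for each $i$ either $y_i$ is constant or $\partial_if=0$. So $df=0$ there, and $f$ is constant. By the Nullstellensatz, $\chi(f)\in I(f)$ for some nonzero $\chi\in R[z]$. Hence $R[y]/I(f)$ is the product of the rings $R[y]/(I(f),\chi_0(f)^e)$, where $\chi_0^e$ runs over the prime power factors of $\chi$. There are two cases.

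- If $\chi_0=z-c$ with $c\le0$, the factor has no real points in the cube. By Theorem 8 its preordering contains $-1$, and hence every element.
- Otherwise $z$ is a nonzero square in the field $R[z]/(\chi_0)$. By Hensel's lemma it is a square modulo $\chi_0^e$, so $f$ is a square in the factor.

Idempotents are squares, so these representations combine. This proves the claim.

*Step 2: a continuous choice of certificates.* Write $x=x_{J_0}$. Fix $j$, and let $y$ be the remaining variables of $J_j$. Put $V_j(x)=\min_yp_j(x,y)$, the minimum being over the cube, and $f_x=p_j(x,\cdot)-V_j(x)$.

The certificates of the degree found in Step 1 have the form $\mathcal L_xG$, where $G$ is a block-diagonal positive semidefinite matrix and $\mathcal L_x$ is a linear map depending polynomially on $x$. Here each coefficient of an ideal multiplier is the difference of two $1\times1$ blocks. We use Euclidean norms on matrices and coefficient vectors.

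For $x$ in the cube and $\eta>0$, Step 1 gives $G$ with $\mathcal L_xG=f_x+\eta$. The same $G$ satisfies $|\mathcal L_{x'}G-f_{x'}|\le2\eta$ for all nearby $x'$. By compactness of the cube,
$$\sup_x\ \min\{|G|:G\succeq0,\ |\mathcal L_xG-f_x|\le2\eta\}$$
is finite. It is semialgebraic in $\eta$, so it is at most $\eta^{-B}$ for small $\eta$. We take the same integer $B$ for all $j$.

For any real $x$ and $\eta\ne0$, let $G(x,\eta)$ be the unique minimizer of
$$|\mathcal L_xG-f_x|^2+\eta^{2B+2}|G|^2,\qquad G\succeq0.$$
It is continuous and semialgebraic, and $|G|\le|f_x|\,|\eta|^{-B-1}$. For $x$ in the cube and small $\eta>0$, it satisfies $|\mathcal L_xG-f_x|\le3\eta$. The matrix $Z=\eta^{B+1}G^{1/2}$ extends continuously by zero to $\eta=0$.

*Step 3: approximation.* Apply Theorem 12 to the entries of the blocks of $Z$, and substitute the sequence $\eta=\delta^{1/(2B+3)}$. This gives a matrix $\tilde Z$ over $\mathcal B_x$. At every point with $|x|_\infty\le1$,
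$$\tilde G:=\eta^{-2B-2}\tilde Z\tilde Z^\top=G+O(\eta).$$
Let $m_j$ be the approximant of $V_j$ from Theorem 12. Then
$$p_j=m_j+\mathcal L_x\tilde G+\sum_\alpha\rho_\alpha y^\alpha,$$
where the sum has a fixed number of terms, and each $\rho_\alpha\in\mathcal B_x$ is $O(\eta)$ at those points.

The elements $u\eta\pm\rho_\alpha$ and $\sum_jm_j-p_{\min}+u\eta$ are therefore positive at those points. Let $\mathcal T'$ be the preordering generated by $\mathcal T_x$ and the $1-x_i^2$, $i\in J_0$. By Theorem 8, each of these elements has a numerator in $\mathcal T'$ and a denominator in $1+\mathcal T'$. Moreover,
$$u\eta+\rho_\alpha y^\alpha=\tfrac12\sum_\pm(u\eta\pm\rho_\alpha)(1\pm y^\alpha),$$
and $1\pm y^\alpha=\frac12(1\pm y^\alpha)^2+\frac12(1-y^{2\alpha})$ lies in the preordering of the cube.

Sum over $j$ and clear the denominators, all of which depend only on $x$. We obtain a certificate for $\mathrm{lb}'$ of degree $O(u^2)$, with $\lambda=p_{\min}-O(u2^{-u/(2B+3)})$. ∎

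### 4.4 Proof of Theorem 7

We describe a rounding $x\mapsto x'$ that proceeds down the clique tree. For $j=\ell,\dots,1$, let $\Phi_j(x_{\mathcal J_j},x'_{\mathcal J_j},\rho,\eta)$ be the following formula.

> For all $x_v\in[-1,1]$, $v\in J_j\setminus\mathcal J_j$, there exist $x'_v$ with $|x_v-x'_v|\le\eta$ such that $g(x)\ge-\rho$ implies $g(x')\ge0$ for each $g\in\mathbf g_j$, and $\Phi_i$ holds whenever $\pi(i)=j$.

If $\Phi_1(\rho,\eta)$ holds, then every $x$ in the cube with all $g_i(x)\ge-\rho$ is within $\eta$ of $S$. One sees this by choosing $x'$ clique by clique. Also, $\Phi_1(\rho,\eta)$ holds in a real closed extension of $\mathbb R$ whenever $\eta>0$ is real and $\rho>0$ is infinitesimal: take for $x'_v$ the standard part of $x_v$.

We use the following case of [2, Thm. 14.16]. If a quantifier-free formula in $k+1$ variables involves integer polynomials of degree at most $d\ge2$ and bit length at most $\tau$, then one quantifier can be eliminated using polynomials of degree $d^{O(1)}$ and bit length $\tau d^{O(k)}$. These bounds do not involve the number of polynomials.

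The quantifiers in $\Phi_1$ are nested to depth at most $2t$, and each subformula has at most $2t+2$ free variables. Eliminating them from the inside gives an equivalent quantifier-free formula in $(\rho,\eta)$, with degrees at most $L$ and bit lengths at most $\tau L$, where $L=d^{2^{O(t)}}$.

Substitute $\eta=2^{-b}$, with $b\ge0$ an integer, and clear denominators. We get integer polynomials in $\rho$ with coefficients bounded by $(L+1)2^{(\tau+b)L}$. By Cauchy's root bound, their signs are constant for $0<\rho\le2^{-(\tau+b+2)L}$. The formula holds for infinitesimal $\rho$, so it holds on this whole interval.

Finally, let $\rho=\max_ig_i(x)_->0$, and let $b$ be the largest integer with $\rho^{1/L}\le2^{-\tau-b-2}$. Then
$$\operatorname{dist}_\infty(x,S)\le2^{-b}<2^{\tau+3}\rho^{1/L},$$
the first inequality being trivial when $b<0$. ∎

### 4.5 Proof of Theorem 6

On the cube, $p$ is bounded by $2^{O(s)}$ and is $2^{O(s)}$-Lipschitz. By Theorem 7 there is $\Lambda=2^{O(sL)}$, with $L=s^{2^{O(t)}}$, such that
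$$p+\Lambda\sum_i(g_i)_-\ge p_{\min}-\varepsilon/4\qquad\text{on the cube}.$$
Lemma 10 gives $|H(-z)z+z_-|\le2^{s+1}\kappa$ for real $z$ with $|z|\le2^s\le1/\kappa$. So, for $u=1$ and a suitable $N=O(sL)$, the fractions
$$\psi_j=p_j-\Lambda\sum_{g\in\mathbf g_j}H(-g)\,g$$
satisfy $\sum_j\psi_j\ge p_{\min}-\varepsilon/2$ on the cube.

Let $\eta=\varepsilon/(4\ell)$. For $j=\ell,\dots,1$, apply Lemma 14 once for each variable indexed by $J_j\setminus\mathcal J_j$, and subtract a constant. This gives a fraction $m_j(x_{\mathcal J_j})$ with
$$\eta\le\min_{x_{J_j\setminus\mathcal J_j}}\Big(\psi_j+\sum_{\pi(i)=j}m_i\Big)-m_j\le2\eta,$$
all variables ranging over $[-1,1]$. Each branch of the clique tree involves at most $t$ eliminations and $t$ summations, and each of these raises the size to at most an absolute power. All sizes are therefore $s^{2^{O(t)}}$.

Choosing minimizers for $j=1,\dots,\ell$ shows that the constant $m_1$ is at least $\min\sum_j\psi_j-2\ell\eta\ge p_{\min}-\varepsilon$. Each fraction
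$$h_j=\psi_j+\sum_{\pi(i)=j}m_i-m_j$$
involves only $x_{J_j}$, where $|J_j|\le t$, and is at least $\eta$ on the cube. Lemma 15 represents it with degree $s^{2^{O(t)}}$. Hence
$$p-m_1=\sum_j\Big(h_j+\Lambda\sum_{g\in\mathbf g_j}H(-g)\,g\Big)\in\mathcal R_r,\qquad r=s^{2^{O(t)}}.$$
Adding the nonnegative constant $m_1-p_{\min}+\varepsilon$ completes the proof. ∎
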